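# The worst-case tensor train rank of nonlinear filters with low-rank data and a bounded observation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor train (TT) solvers for nonlinear filtering are fast provided that the conditional density keeps a low rank. We determine the rank needed in the worst case, as the dimension $d\to\infty$ with the horizon $T$ fixed. We assume unit noise, a uniformly Lipschitz drift of mean size $O(\sqrt d)$, and an observation function of Euclidean norm at most one. We also assume that the initial density, the signal propagator and the observation function have TT-ranks $d^{o(1)}$. Let $E_k(T)$ be the distance from $e^{z-T/2}$ to the polynomials of degree at most $k$ in $L^1(N(0,T))$. A damped Wiener chaos expansion of rank $d^{k/2+o(1)}$ has expected $L^1$ error at most $E_k(T)+o(1)$. Conversely, we construct problems with a rank-one propagator and a rank-four observation function in which, with probability tending to one, every tensor train of rank up to $d^{(k+1)/2}/\mathrm{polylog}(d)$ has error at least $E_k(T)-o(1)$. This holds for every ordering of the variables or of their binary digits. Thus, outside a discrete set of accuracies $\epsilon$, the worst-case rank is $d^{\alpha(T,\epsilon)+o(1)}$ with an explicit exponent. The exponent is asymptotic to $T/4$ for large $T$, and to $\log(1/\epsilon)/\log\log(1/\epsilon)$ for small $\epsilon$.

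**Keywords:** nonlinear filtering; Duncan–Mortensen–Zakai equation; tensor train rank; Wiener chaos; lower bounds.

## 1. Introduction

The nonlinear filtering (NLF) problem asks for the conditional law of a hidden state given noisy observations. We study the time-invariant model

$$
dx_t=f(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad 0\le t\le T, \tag{1}
$$

where $x_t\in\mathbb R^d$, $y_t\in\mathbb R^m$, $y_0=0$, and $x_0$ has density $\sigma_0$. The standard Brownian motions $v,w$ and the initial state are independent. The conditional density is obtained by normalizing the solution of the Duncan–Mortensen–Zakai (DMZ) equation [2].

Li, Wang, Yau and Zhang [1] implemented the offline–online algorithm of Yau and Yau [3] in the quantized tensor train (QTT) format. With $N$ grid points per direction, one online step costs $O(N^dr^2+d\log_2(N)r^6)$ operations [1, Proposition 4.3]. Here $r$ is *assumed* to bound the ranks of the data and also of the solution. Their experiments show small ranks in low dimension, and they propose higher dimensions as the next step.

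Meng, Wang, Yau and Zhang [5] avoid the $N^d$ term for coefficients with polyadic structure. They also prove regularity estimates which, combined with [7], bound the rank in terms of Sobolev norms of the solution. The cost estimate for the correlated-noise method of [6] again assumes a rank bound. Rank bounds for Gaussian densities are proved in [8], and TT methods for discrete-time models are developed in [9]. These works do not determine how the rank of a nonlinear filter grows with $d$ when the data have low rank.

We answer this question when $|h|\le1$, the drift is uniformly Lipschitz with mean size $O(\sqrt d)$, and $\sigma_0$, $h$ and the signal propagator have TT-ranks $d^{o(1)}$. The precise assumptions are in Section 5.1. The answer is given by a one-dimensional approximation problem. Let $\gamma_T$ be the density of $N(0,T)$, and set

$$
E_k(T)=\min_{\deg p\le k}\int_{\mathbb R}\big|e^{z-T/2}-p(z)\big|\,\gamma_T(z)\,dz. \tag{2}
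$$

We prove that, for fixed $T$ and $k/2<\alpha<(k+1)/2$, the worst-case expected $L^1$ error of the best approximation of rank $d^\alpha$ tends to **exactly** $E_k(T)$. For large $T$, this error falls from nearly one to nearly zero around $\alpha=T/4$.

The lower bound applies to every algorithm that outputs a tensor train, whatever its grid, time step and rounding rule. Hence the rank hypothesis of [1] does not follow from low-rank data. It cannot even be replaced by a bound $C(T,\epsilon)d^{c}$ with an absolute exponent $c$.

Several ingredients are borrowed.

- The Wiener chaos approach to filtering is developed in [10]. We modify it by damping the chaos terms.
- Relations between approximate rank and polynomial degree are well known in communication complexity [11, 12], and a polynomial staircase occurs in kernel regression [13]. Here we need the exact limiting error in $L^1$, where an approximant may be signed and very large on small sets.
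- We use the standard hypercontractive proof of level-$k$ inequalities [15]. Row and column encodings with bounded independence are also used in [14], for nonnegative and semidefinite ranks.
- Our observation function uses the lattice factorization of lossless filters [16], which also underlies quantum signal processing [17].

Sections 2 and 3 recall the DMZ equation and the tensor formats. Section 4 presents the algorithm and the hard example. Section 5 proves the matching bounds, Section 6 evaluates the exponent, and Section 7 discusses the scope of the results.

## 2. Some basic facts about the DMZ equation

Throughout, $|\cdot|$ is the Euclidean norm and $|h|\le 1$. Let $\mathcal Lu=\frac12\Delta u-\operatorname{div}(fu)$, and let $P_t=e^{t\mathcal L}$ be the signal propagator. It is a positive contraction on $L^1(\mathbb R^d)$. Put

$$
Z=\int_0^Th(x_t)^{\mathsf T}dy_t,\qquad V=\int_0^T|h(x_t)|^2dt\le T,\qquad \Lambda=e^{Z-V/2}.
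$$

Under the reference measure $d\mathbb Q=\Lambda^{-1}d\mathbb P$, the observation $y$ is a Brownian motion independent of the signal, and the law of the signal is unchanged. Let $\sigma$ be the solution at time $T$ of the DMZ equation $d\sigma_t=\mathcal L\sigma_t\,dt+\sigma_th^{\mathsf T}dy_t$. It is characterized by

$$
\int\varphi\,\sigma\,dx=\mathbb E_{\mathbb Q}[\varphi(x_T)\Lambda\mid y]
$$

for bounded $\varphi$, and the conditional density is $\rho=\sigma/\int\sigma$; see [2]. The law of $y$ under $\mathbb P$ has density $\int\sigma$ with respect to its law under $\mathbb Q$. Therefore, if $\mathcal C\subset L^1$ is closed under scalar multiplication,

$$
\mathbb E_{\mathbb P}\operatorname{dist}(\rho,\mathcal C)=\mathbb E_{\mathbb Q}\operatorname{dist}(\sigma,\mathcal C). \tag{3}
$$

Distances are taken in $L^1$, as in the convergence theorem of [1].

Define the Hermite polynomials by $e^{\lambda z-\lambda^2v/2}=\sum_j\lambda^jH_j(z,v)$. Then $H_j(Z,V)$ is the $j$-fold iterated Itô integral of $h(x_t)^{\mathsf T}dy_t$. Define $\sigma^{(j)}$ in the same way as $\sigma$, with $H_j(Z,V)$ in place of $\Lambda$. The Markov property gives the usual chaos formula [10]:

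$$
\sigma^{(j)}=\int_{0<\tau_1<\dots<\tau_j<T}\big\langle F_j(\tau),\,dy_{\tau_1}\otimes\dots\otimes dy_{\tau_j}\big\rangle,
\qquad
F_j(\tau)=P_{T-\tau_j}\,h\,P_{\tau_j-\tau_{j-1}}\cdots h\,P_{\tau_1}\sigma_0. \tag{4}
$$

Each $h$ acts by tensor multiplication, so $F_j(\tau)$ is a function of $x$ with values in $(\mathbb R^m)^{\otimes j}$. For $j=0$ we have $\sigma^{(0)}=P_T\sigma_0$. Positivity of $P_t$ gives the pointwise bound

$$
|F_j(\tau)|\le P_T\sigma_0. \tag{5}
$$

## 3. The tensor train formats

Let $\mathcal T_R$ be the set of functions

$$
u(x)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),
$$

where $G_i$ is an $r_{i-1}\times r_i$ matrix of integrable functions, $r_0=r_d=1$, and all $r_i\le R$ [4]. No positivity or smoothness is required. Using bounded functions as entries defines the TT-rank of a multiplier. Using bounded operators on $L^1(\mathbb R)$ defines the TT-rank of an operator. Rank bounds add under sums, and they multiply when an operator or a multiplier is applied.

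For the QTT format, divide $[-a,a]$ into $2^L$ equal cells. A function that is constant on the resulting cells of $[-a,a]^d$, and zero outside, is a tensor with $dL$ binary indices. Its QTT-rank is the TT-rank of that tensor.

Our lower bound holds for a larger set $\mathcal T_R^*$. It consists of all functions of TT-rank at most $R$ in *some* ordering of the coordinates, together with all functions of QTT-rank at most $R$ for *some* $a$, $L$ and ordering of the $dL$ digits. A tensor-product interpolant of a rank-$R$ output of the algorithm in [1] already belongs to $\mathcal T_R$.

## 4. An algorithm and a hard example

### 4.1. The damped chaos algorithm

Fix $k\ge0$ and a number $N_t$ of time steps. Let $\Delta T=T/N_t$, $t_l=l\Delta T$, and $\Delta y_l=y_{t_l}-y_{t_{l-1}}$.

**Offline stage.** Write a minimizer in (2) as $p(z)=\sum_{j=0}^kb_jH_j(z,T)$. The damping factors $b_j$ depend only on $k$ and $T$.

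**Online stage.** Start from $u_0^{(0)}=\sigma_0$ and $u_0^{(j)}=0$ for $j\ge1$. With the convention $u_l^{(-1)}=0$, compute

$$
u_l^{(j)}=P_{\Delta T}u_{l-1}^{(j)}+(h^{\mathsf T}\Delta y_l)\,P_{\Delta T}u_{l-1}^{(j-1)},\qquad 0\le j\le k,\quad 1\le l\le N_t.
$$

Return $\widehat\sigma=\sum_{j\le k}b_ju_{N_t}^{(j)}$.

Expanding the recursion gives

$$
u_{N_t}^{(j)}=\sum_{l_1<\dots<l_j}P_{T-t_{l_j}}(h^{\mathsf T}\Delta y_{l_j})P_{t_{l_j}-t_{l_{j-1}}}\cdots(h^{\mathsf T}\Delta y_{l_1})P_{t_{l_1}}\sigma_0. \tag{6}
$$

We will see that slightly more than $\sqrt d$ steps suffice.

### 4.2. The hard example

In the example, a few coordinates store random signs and the others serve as noisy clocks. The observation function uses the clocks to read about $\sqrt d$ different parities of the signs in succession.

Fix $T$, let $d$ be large, and set

$$
n=\Big\lfloor\frac{\sqrt d}{\log^{19}d}\Big\rfloor,\quad \ell=\lceil\log n\rceil,\quad D=2\ell^3,\quad B=800\ell^4,\quad K=nB^3,\quad \mu=B^2K,\quad \omega=\frac{2\pi}T .
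$$

We first choose the parities. For $c_1,\dots,c_n\in\mathbb F_2^B$ and $A\subset\{1,\dots,n\}$, write $c_A=\sum_{l\in A}c_l$.

**Proposition 4.1.** *There are distinct nonzero vectors $c_1,\dots,c_n\in\mathbb F_2^B$ with the following property. For every set $S$ of at least $B/3$ coordinates, one can delete at most $D$ indices so that no nonempty set $A$ of at most $D$ remaining indices has $c_A|_S=0$.*

*Proof.* Choose the vectors independently and uniformly. For nonempty $A$, Hoeffding's inequality shows that $c_A$ has weight at most $4B/9$ with probability at most $e^{-B/162}$. There are at most $n^{2D}\le e^{B/200}$ nonempty sets of size at most $2D$. So we can fix a choice for which all these sums have weight greater than $4B/9$. In particular, the vectors are distinct and nonzero.

Suppose that $c_A|_S=c_{A'}|_S=0$ for disjoint nonempty sets $A,A'$ of size at most $D$. The weights of $c_A$, $c_{A'}$ and $c_A+c_{A'}$ sum to more than $4B/3$. However, only coordinates outside $S$ contribute, and each contributes at most two. This is a contradiction. It therefore suffices to delete one such set $A$, if there is any. ∎

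For $s\in\{\pm1\}^B$, put $\chi_l(s)=\prod_{j}s_j^{c_{l,j}}$. Let $l(t)=l$ on $[(l-1)T/n,\,lT/n)$.

Next we recall the lattice factorization [16, 17]. Let $\Gamma(\theta)=\operatorname{diag}(1,e^{i\theta})$ and $\mathbf e=(1,0)^{\mathsf T}\in\mathbb C^2$.

**Proposition 4.2.** *Let $\psi$ be a trigonometric polynomial of degree at most $K$ with $0\le\psi\le1$. There are unitary matrices $U_0,\dots,U_{2K}$ such that the second component of*
$$U_{2K}\Gamma(\theta)\cdots U_1\Gamma(\theta)U_0\mathbf e$$
*has modulus $\psi(\theta)$ for all $\theta$.*

*Proof.* Put $z=e^{i\theta}$ and $p_2(z)=z^K\psi(\theta)$. By the Fejér–Riesz theorem, $1-\psi^2=|p_1(z)|^2$ for a polynomial $p_1$ of degree at most $2K$. Thus $\mathbf p=(p_1,p_2)^{\mathsf T}$ has norm one on the unit circle.

Whenever $\mathbf p=\sum_{i=0}^{j}\mathbf a_iz^i$ has norm one on the circle and $j\ge 1$, the coefficient of $z^j$ in $|\mathbf p|^2$ shows that $\mathbf a_0\perp\mathbf a_j$. Choose a unitary $U$ such that $U^*\mathbf a_0$ lies on the first axis and $U^*\mathbf a_j$ on the second. Then $\Gamma(\theta)^{-1}U^*\mathbf p$ is a polynomial of degree at most $j-1$ with norm one. Induction completes the proof. ∎

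For $1\le j\le B$, extend $t\mapsto c_{l(t),j}\in\{0,1\}$ with period $T$, and let $\psi_j(t)\in[0,1]$ be its Fejér mean of order $K$. The step function has at most $n$ jumps per period, so a shift by $u$ changes it by at most $n|u|$ in $L^1(0,T)$. The first absolute moment of the Fejér kernel is $O(T\log K/K)$. Hence

$$
\int_0^T|\psi_j(t)-c_{l(t),j}|\,dt=O\Big(\frac{Tn\log K}K\Big). \tag{7}
$$

Let $W_j(t)$ be the product of matrices that Proposition 4.2 gives for $\psi_j$, with $\theta=\omega t$. Consider the unit vector

$$
\bar h(t,s)=\Big[W_B(t)^*\operatorname{diag}(1,s_B)W_B(t)\Big]\cdots\Big[W_1(t)^*\operatorname{diag}(1,s_1)W_1(t)\Big]\mathbf e . \tag{8}
$$

We turn it into a time-independent function $h(x)$ by two substitutions.

1. Replace $\operatorname{diag}(1,s_j)$ by $\Gamma\big(\frac\pi2(1-x_i/B)\big)$, where $x_i$ is a new *data coordinate*. It has drift $0$ and initial value $Bs_j+N(0,1)$, with $s_j$ a uniform random sign.
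2. Replace each of the $4BK$ factors $\Gamma(\pm\omega t)$ by $\prod_i\Gamma(\pm\omega x_i/\mu)$, where the product runs over $\mu$ new *clock coordinates*. Each has drift $1$ and initial law $N(0,1)$.

All initial coordinates are independent. The number of coordinates used is $B+4B^9n^2$, which is at most $d$ for large $d$. The remaining coordinates are clocks on which $h$ does not depend. After numbering the coordinates in order of appearance, we have

$$
h(x)=U_d\Gamma(\kappa_dx_d)\cdots U_1\Gamma(\kappa_1x_1)U_0\mathbf e\ \in\ \mathbb C^2=\mathbb R^4,
\qquad
\sum_i\kappa_i^2=\frac{\pi^2/4+4\omega^2}{B}, \tag{9}
$$

with constant unitary matrices $U_i$. We call this NLF problem *the hard example*.

**Remark 4.1.** The data of the hard example are very favourable to the method of [1].

- The drift is constant and $\sigma_0$ is a product.
- Since $h^{\mathsf T}h\equiv1$, the offline propagator $e^{t(\mathcal L-h^{\mathsf T}h/2)}=e^{-t/2}P_t$ has TT-rank one.
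- Every function $c^{\mathsf T}h$ has TT-rank at most $4$. Its QTT-rank on any uniform grid, in the usual coordinate-by-coordinate ordering, is also at most $4$, because $\Gamma(\theta+\theta')=\Gamma(\theta)\Gamma(\theta')$.
- A polynomial of degree $j$ in $c^{\mathsf T}h$ has QTT-rank at most $\binom{j+4}{4}$. So for $|\Delta y|\le1$, the update factor $\exp(h^{\mathsf T}\Delta y)$ has a uniform $\epsilon$-approximation of QTT-rank $O(\log^4(1/\epsilon))$.
- The function $h$ is real analytic, and its Lipschitz constant tends to zero.

## 5. Error analysis

### 5.1. Assumptions and two classical propositions

A sequence of problems (1), indexed by $d$ and with a common horizon $T$, is *admissible* if it satisfies the following conditions.

**[Asm.1]** There are constants $L_f,C_f$, independent of $d$, such that $|f(x)-f(x')|\le L_f|x-x'|$ and $\mathbb E|f(x_0)|\le C_f\sqrt d$.

**[Asm.2]** The function $h$ is measurable, $|h|\le1$, and $m\le d$.

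**[Asm.3]** For every fixed $a>0$ there is $r=d^{o(1)}$ such that each of the following can be approximated within $d^{-a}$ at TT-rank $r$:

- $\sigma_0$, in $L^1$;
- each $P_t$ with $0\le t\le T$, in the operator norm on $L^1$;
- each $c^{\mathsf T}h$ with $|c|=1$, in the uniform norm.

The hard example is admissible, with $L_f=0$, $C_f=1$ and $r=4$. By Brownian scaling, the condition $|h|\le C_h$ with constant $C_h$ reduces to Asm.2 with horizon $C_h^2T$.

Below, $C$ denotes constants that may depend on $T,k,L_f,C_f$, but not on $d$.

**Proposition 5.1** (Bonami's inequality [15, Theorem 9.21]). *A real multilinear polynomial $F$ of degree at most $j$ in independent uniform signs satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$.*

**Proposition 5.2** (Auerbach's lemma [18]). *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

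### 5.2. Error analysis for the algorithm

**Lemma 5.3.** *If $|h|\le1$, then $\mathbb E_{\mathbb Q}\big\|\sigma-\sum_{j\le k}b_j\sigma^{(j)}\big\|_{L^1}\le E_k(T)$.*

*Proof.* Under $\mathbb Q$, given the signal, $Z$ has law $N(0,V)$. Let $\zeta$ be an independent standard normal variable. Then $\widetilde Z=Z+\sqrt{T-V}\,\zeta$ has law $N(0,T)$.

Averaging $e^{\lambda\widetilde Z-\lambda^2T/2}$ over $\zeta$ gives $e^{\lambda Z-\lambda^2V/2}$. Taking $\lambda=1$, and also comparing powers of $\lambda$, we obtain

$$
\Lambda-\sum_{j\le k}b_jH_j(Z,V)=\mathbb E_\zeta\big[e^{\widetilde Z-T/2}-p(\widetilde Z)\big].
$$

By Jensen's inequality, the left side has $L^1(\mathbb Q)$ norm at most $E_k(T)$. Conditioning on $(x_T,y)$ does not increase this norm, and the result is the quantity in the statement. ∎

The next lemma identifies $d^{-1/2}$ as the relevant time scale.

**Lemma 5.4.** *Let $f$ be $L_f$-Lipschitz. If $0<t,t'\le T$ and $|t'-t|\le t/3$, then*

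$$
\|P_{t'}\delta_x-P_t\delta_x\|_{L^1}\le C\,\frac{|t'-t|}{t}\,\big(\sqrt d+|f(x)|\big).
$$

*Proof.* Let $X$ be the signal started at $x$. Gronwall's inequality gives

$$
\mathbb E|X_u-x|^2\le C\big(u^2|f(x)|^2+ud\big),\qquad 0\le u\le T. \tag{10}
$$

Put $\theta=(t'-t)/t$, and define on $[0,t]$

$$
\phi(u)=u+\theta t\big(3(u/t)^2-2(u/t)^3\big),\qquad \beta=(\phi')^{-1/2},\qquad Y_u=x+\beta(u)\big(X_{\phi(u)}-x\big).
$$

Then $\frac12\le\phi'\le\frac32$, $\phi(t)=t'$ and $\beta(t)=1$. Hence $Y_0=x$ and $Y_t=X_{t'}$.

Since $\beta^2\phi'=1$, the martingale part of $Y$ is a standard Brownian motion. Its drift is $f(Y_u)+\eta_u$, where

$$
\eta_u=\beta'(u)(X_{\phi(u)}-x)+\beta(u)^{-1}f(X_{\phi(u)})-f(Y_u).
$$

We have $|\beta-1|\le C|\theta|$ and $|\beta'|\le C|\theta|/t$. It follows that

$$
|\eta_u|\le C|\theta|\big(t^{-1}|X_{\phi(u)}-x|+|f(x)|\big).
$$

By Girsanov's theorem and (10), the relative entropy of the law of $Y$ with respect to that of $X$ on $[0,t]$ is at most

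$$
\tfrac12\int_0^t\mathbb E|\eta_u|^2du\le C\theta^2\big(d+|f(x)|^2\big).
$$

Pinsker's inequality, applied to the endpoints, proves the lemma. ∎

**Lemma 5.5.** *Under Asm.1 and Asm.2,*

$$
\mathbb E_{\mathbb Q}\|\sigma-\widehat\sigma\|_{L^1}\le E_k(T)+C\big(\sqrt d/N_t\big)^{1/4}.
$$

*Proof.* We have $u_{N_t}^{(0)}=\sigma^{(0)}$, so fix $1\le j\le k$. The sum (6) is the integral (4) with a different kernel $\widetilde F_j$. This kernel is $F_j$ with each time rounded up to the grid if the times lie in distinct cells, and it is zero otherwise. It also satisfies (5).

Put $\eta=3T(\sqrt d/N_t)^{1/2}\ge3\Delta T$. Suppose that all $j+1$ gaps between $0,\tau_1,\dots,\tau_j,T$ are at least $\eta$. Rounding changes each gap by at most $\Delta T$.

Replace the propagators in $F_j(\tau)$ one at a time. Each difference of propagators acts on a function whose pointwise norm is at most $P_t\sigma_0$ for some $t\le T$, and it is followed by $L^1$ contractions. By Asm.1 and (10), $\int|f|\,P_t\sigma_0\le C\sqrt d$. Lemma 5.4 therefore gives

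$$
\|F_j(\tau)-\widetilde F_j(\tau)\|_{L^1}\le C\sqrt d\,\Delta T/\eta .
$$

The remaining $\tau$ form a set of volume at most $C\eta$, on which this norm is at most $2$. Thus

$$
\int\|F_j(\tau)-\widetilde F_j(\tau)\|_{L^1}\,d\tau\le C(\sqrt d/N_t)^{1/2}.
$$

Now apply the Itô isometry at each $x$, then the Cauchy–Schwarz inequality with the probability density $P_T\sigma_0$, and finally (5):

$$
\mathbb E_{\mathbb Q}\|\sigma^{(j)}-u^{(j)}_{N_t}\|_{L^1}
\le\Big(\iint\frac{|F_j-\widetilde F_j|^2}{P_T\sigma_0}\,dx\,d\tau\Big)^{1/2}
\le\Big(2\int\|F_j-\widetilde F_j\|_{L^1}d\tau\Big)^{1/2}.
$$

Together with Lemma 5.3, this proves the claim. ∎

### 5.3. The conditional density of the hard example

**Lemma 5.6.** *In the hard example, $\mathbb E\int_0^T|h(x_t)-\chi_{l(t)}(s)\mathbf e|^2dt\to0$.*

*Proof.* We first compare $h(x_t)$ with $\bar h(t,s)$. Given $s$, the coordinates of $x_t$ are independent Gaussian variables of variance $1+t$. Their mean vector $\bar x_t$ satisfies $h(\bar x_t)=\bar h(t,s)$.

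The conditional mean of $\Gamma(\kappa_ix_{t,i})$ is a contraction within distance $\kappa_i^2(1+t)/2$ of $\Gamma(\kappa_i\bar x_{t,i})$. By independence and telescoping in (9),

$$
\big|\mathbb E[h(x_t)\mid s]-\bar h(t,s)\big|\le\frac{1+T}2\sum_i\kappa_i^2 .
$$

Both $h$ and $\bar h$ are unit vectors in $\mathbb R^4$. Hence

$$
\mathbb E\big[|h(x_t)-\bar h|^2\mid s\big]=2\big\langle\bar h,\ \bar h-\mathbb E[h(x_t)\mid s]\big\rangle\le C/B .
$$

Next, fix $j$ and $t$, and write $c=c_{l(t),j}$. The quantity

$$
\big|W_j^*\operatorname{diag}(1,s_j)W_j\mathbf e-s_j^{c}\,\mathbf e\big|^2
$$

is zero if $s_j=1$. If $s_j=-1$, it equals $4\psi_j^2$ when $c=0$ and $4(1-\psi_j^2)$ when $c=1$. In every case it is at most $8|\psi_j-c|$. Telescoping in (8), followed by the Cauchy–Schwarz inequality and (7), gives

$$
\int_0^T|\bar h(t,s)-\chi_{l(t)}(s)\mathbf e|^2dt\le\frac{CB^2n\log K}K=\frac{C\log K}B\to0. \qquad ∎
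$$

We equip $\{\pm1\}^B$ with the uniform probability measure, and write $\mathbb E_s$ and $\|\cdot\|_q$ for its expectation and norms. For $u\in L^1(\mathbb R^d)$, let $(\mathcal Mu)(s)$ be $2^B$ times the integral of $u$ over the set where the data coordinates have signs $s$. Then $\|\mathcal Mu\|_1\le\|u\|_{L^1}$.

For $g\in\mathbb R^n$, put

$$
\Lambda_g(s)=\exp\Big(\sum_{l=1}^ng_l\chi_l(s)-\frac T2\Big),\qquad \delta_n=2\sqrt{T\ell/n}.
$$

**Lemma 5.7.** *In the hard example, let $g_l$ be the increment of $\langle\mathbf e,y_t\rangle$ over $[(l-1)T/n,\,lT/n]$. Then, in $\mathbb P$-probability,*

$$
\|\mathcal M\rho-\Lambda_g\|_1\to0\qquad\text{and}\qquad\sum_lg_l^2\to T.
$$

*Moreover, $\mathbb P(\max_l|g_l|\le\delta_n)\to1$.*

*Proof.* We first work under $\mathbb Q$. The $g_l$ are independent $N(0,T/n)$ variables, which gives the assertions about $g$.

Given the signal and its hidden signs $s$, the variables $\Lambda$ and $\Lambda_g(s)$ are the densities of two shifts of Wiener measure. The drifts of these shifts are $h(x_t)$ and $\chi_{l(t)}(s)\mathbf e$. Pinsker's inequality and Lemma 5.6 give $\mathbb E_{\mathbb Q}|\Lambda-\Lambda_g(s)|\to0$.

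The signs of the data coordinates at time $T$ differ from $s$ with probability at most $Be^{-B^2/(2+2T)}$. Since $\Lambda_g(s)$ has conditional mean one given the signal and $s$,

$$
\mathbb E_{\mathbb Q}\|\mathcal M\sigma-\Lambda_g\|_1\le\mathbb E_{\mathbb Q}|\Lambda-\Lambda_g(s)|+2Be^{-B^2/(2+2T)}\to0 .
$$

The variable $\|\Lambda_g\|_1$ has mean one. Because the $\chi_l$ are characters, its second moment is $\mathbb E_s\exp\big(\frac Tn\sum_l\chi_l(s)\big)$. The average $\frac1n\sum_l\chi_l$ is bounded by one and has mean square $1/n$, so this second moment tends to one.

It follows that $\int\sigma\to1$ in $L^1(\mathbb Q)$. Hence $\|\rho-\sigma\|_{L^1}=|1-\int\sigma|\to0$ in probability. Also, the laws of $y$ under $\mathbb P$ and $\mathbb Q$ have total variation distance tending to zero, so all the assertions transfer to $\mathbb P$. ∎

### 5.4. Lower bound for the rank

The main step is to show that a low-rank approximation to $\Lambda_g$ does no better than a polynomial in $\sum_lg_l\chi_l$.

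**Lemma 5.8.** *Fix $k\ge0$. Along a sequence with $n\to\infty$, suppose that $\sum_lg_l^2\to T$ and $\max_l|g_l|\le\delta_n$. Let $M:\{\pm1\}^B\to\mathbb R$ satisfy $\|M\|_1\le2$. Suppose that, for some partition $s=(s',s'')$ into two parts of size at least $B/3$, the matrix $M(s',s'')$ has rank at most $R\le(n/\ell^4)^{k+1}$. Then*

$$
\liminf\|\Lambda_g-M\|_1\ge E_k(T).
$$

*Proof.* Pass to a subsequence along which the lower limit is attained. Put $q=2\ell$ and $J=\ell^2$, so that $qJ=D$.

Factor $\chi_l(s)=\chi'_l(s')\chi''_l(s'')$. Apply Proposition 4.1 to both parts of the partition, deleting at most $2D$ indices in total. From now on, all indices $l$ are among those that remain. Each of the families $(\chi'_l)$ and $(\chi''_l)$ consists of $D$-wise independent uniform signs, and the two families are independent of each other. A subscript $A$ denotes the product over $l\in A$.

Let $X=\sum_lg_l\chi_l$. The deleted terms contribute at most $2D\delta_n\to0$, so $\Lambda_g=e^{X-T/2+o(1)}$ uniformly in $s$. The first $D$ moments of $X$ agree with those obtained from independent signs. Hence $X$ converges in law to $N(0,T)$.

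*Step 1: removing large entries without increasing the rank.* Choose an Auerbach basis $(a_i)$ for the span of the columns of $M$ in $L^1(s')$. Then

$$
|M(s',s'')|\le a(s')\,b(s''),\qquad a=\sum_i|a_i|,\qquad b(s'')=\|M(\cdot,s'')\|_1 .
$$

The mean of $a$ is at most $R$, and the mean of $b$ is at most $2$. So the rectangle $\Omega=\{a\le Rn\}\times\{b\le n\}$ has measure at least $1-3/n$.

The matrix $\widetilde M=M\mathbf 1_\Omega$ has rank at most $R$, and $\|\widetilde M\|_\infty\le Rn^2\le n^{k+3}$. Since $q\ge2\log n$,

$$
\|\widetilde M\|_{q/(q-1)}\le\|\widetilde M\|_1^{1-1/q}\|\widetilde M\|_\infty^{1/q}\le C. \tag{11}
$$

*Step 2: bounds on Fourier coefficients.* For $0\le j\le J$, define the matrix

$$
G_{A,A'}=\mathbb E_s[\widetilde M\chi'_A\chi''_{A'}],\qquad|A|=|A'|=j.
$$

Its rank is at most $R$. Let $F=\sum_{A,A'}G_{A,A'}\chi'_A\chi''_{A'}$, a polynomial of degree at most $2j$.

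The integer $q$ is even, and each monomial of $F^q$ involves at most $qj\le D$ signs from each family. So $\|F\|_q$ is the same as for fully independent signs. Proposition 5.1 gives $\|F\|_q\le q^j\|G\|_{\mathrm F}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By Hölder's inequality and (11),

$$
\|G\|_{\mathrm F}^2=\mathbb E_s[\widetilde MF]\le Cq^j\|G\|_{\mathrm F}.
$$

The diagonal entries of $G$ are $m_A=\mathbb E_s[\widetilde M\chi_A]$. The sum of their absolute values is at most the nuclear norm of $G$, which is at most $\sqrt R\,\|G\|_{\mathrm F}$. Consequently, with $C$ independent of $j$,

$$
\Big(\sum_{|A|=j}m_A^2\Big)^{1/2}\le Cq^j,\qquad\sum_{|A|=j}|m_A|\le C\sqrt R\,q^j. \tag{12}
$$

*Step 3: the Fourier transform in the variable $X$.* Fix $\xi\in\mathbb R$; in this step, constants may depend on $\xi$. Put $\lambda_l=\tan(\xi g_l)$. For large $n$ we have $|\lambda_l|\le C\delta_n$ and $\sum_l\lambda_l^2\le C$. Define

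$$
\Phi(z)=\prod_l(1+iz\lambda_l\chi_l)=\sum_jz^j\Phi_j,\qquad\Phi_j=i^j\sum_{|A|=j}\lambda_A\chi_A .
$$

Then $e^{i\xi X}=\Phi(1)\prod_l\cos(\xi g_l)$, and the product of cosines tends to $e^{-T\xi^2/2}$. We split $\mathbb E_s[\widetilde M\Phi(1)]$ into three ranges of degrees.

*(a) Degrees $j>J$.* Let $Y=\sum_l\lambda_l\chi_l$ and $\Phi_{>J}=\sum_{j>J}\Phi_j$. The inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ gives $|\Phi(z)|\le Ce^{e|Y|}$ on the circle $|z|=e$. By Cauchy's estimates, $|\Phi_{>J}|\le Ce^{-J/2}$ wherever $|Y|\le J/6$.

Since $2J\le D$, Proposition 5.1 bounds the $2J$-th moment of $Y$ by $(CJ)^J$. Hence the set $\{|Y|>J/6\}$ has measure at most $(C/J)^J$. Also $\|\Phi_{>J}\|_2\le C$, because $|\Phi(1)|^2=\prod_l(1+\lambda_l^2)\le C$ and the $\chi_A$ with $|A|\le J$ are orthonormal.

Using the Cauchy–Schwarz inequality on the exceptional set, we get $\|\Phi_{>J}\|_1\le Ce^{-J/2}$ for large $n$. Therefore

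$$
|\mathbb E_s[\widetilde M\Phi_{>J}]|\le Cn^{k+3}e^{-\ell^2/2}\to0 .
$$

*(b) Degrees $k<j\le J$.* By the second bound in (12), their total contribution is at most

$$
C\sqrt R\sum_{j>k}(C\delta_nq)^j\le C\sqrt R\,\Big(\frac{\ell^3}{n}\Big)^{(k+1)/2}\le C\ell^{-(k+1)/2}\to0 .
$$

*(c) Degrees $j\le k$.* Here $\lambda_A=\xi^jg_A(1+O(\delta_n^2))$ and $\sum_{|A|=j}g_A^2\le C$. By the first bound in (12), replacing $\lambda_A$ by $\xi^jg_A$ causes an error $O(\delta_n^2q^k)\to0$.

Combining the three ranges gives

$$
\mathbb E_s[\widetilde M\Phi(1)]=Q_n(i\xi)+o(1),\qquad Q_n(z)=\sum_{j\le k}z^j\sum_{|A|=j}g_Am_A .
$$

The real polynomial $Q_n$ does not depend on $\xi$.

*Step 4: passage to the limit.* For each fixed $\xi$, the left side of the last relation is bounded. Evaluating at $k+1$ values of $\xi$ shows that the coefficients of $Q_n$ are bounded. Along a further subsequence, $Q_n\to Q$, and then

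$$
\mathbb E_s[\widetilde Me^{i\xi X}]\to Q(i\xi)e^{-T\xi^2/2}\qquad\text{for every }\xi .
$$

The limit is the Fourier transform of $p\gamma_T$ for a real polynomial $p$ of degree at most $k$.

Let $\varphi\in C_c^\infty(\mathbb R)$ be real with $|\varphi|\le1$. Since $|\mathbb E_s[\widetilde Me^{i\xi X}]|\le2$, Fourier inversion and dominated convergence give $\mathbb E_s[\widetilde M\varphi(X)]\to\int\varphi\,p\,\gamma_T$. The functions $\varphi(X)\Lambda_g$ are uniformly bounded, and the measure of $\Omega$ tends to one. Hence

$$
\|\Lambda_g-M\|_1\ge\mathbb E_s\big[\varphi(X)(\Lambda_g-M)\mathbf 1_\Omega\big]\longrightarrow\int\varphi(z)\big(e^{z-T/2}-p(z)\big)\gamma_T(z)\,dz .
$$

The supremum of the last integral over $\varphi$ is at least $E_k(T)$. ∎

### 5.5. The main result

**Theorem 5.9.** *Fix $T>0$ and an integer $k\ge0$.*

*(i) For every admissible sequence there are ranks $R=d^{k/2+o(1)}$ such that*

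$$
\limsup_{d\to\infty}\ \mathbb E_{\mathbb P}\operatorname{dist}(\rho,\mathcal T_R)\le E_k(T).
$$

*(ii) In the hard example, if $R\le(\sqrt d/\log^{23}d)^{k+1}$, then for every $\eta>0$,*

$$
\mathbb P\big(\operatorname{dist}(\rho,\mathcal T_R^*)\ge E_k(T)-\eta\big)\to1 .
$$

*In particular, if $R=\lfloor d^\alpha\rfloor$ with $k/2<\alpha<(k+1)/2$, the largest limiting expected error over admissible sequences is exactly $E_k(T)$, for both $\mathcal T_R$ and $\mathcal T_R^*$.*

*Proof.* (i) Take $N_t=\lceil\sqrt d\log d\rceil$ in Lemma 5.5. By (6), $\widehat\sigma$ is a sum of at most $(k+1)N_t^k$ terms. Each term has at most $2k+2$ factors of the kinds listed in Asm.3, after the scalars $|\Delta y_l|$ are taken out.

Replace each factor by its rank-$r$ approximation with $a=2k+1$. The increments are independent under $\mathbb Q$, and $\mathbb E_{\mathbb Q}|\Delta y_l|\le\sqrt{dT}$. So the expected change is at most $CN_t^kd^{k/2-a}\to0$. The resulting function has TT-rank at most

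$$
(k+1)N_t^kr^{2k+2}=d^{k/2+o(1)}.
$$

Now use (3).

(ii) Let $u\in\mathcal T_R^*$. In the TT case, cut the train so that half of the data coordinates lie on each side. In the QTT case, do the same with their leading digits, which record their signs. The map $\mathcal M$ acts separately on the two sides. Hence $\mathcal Mu$ has matrix rank at most $R$ across a partition of the signs into halves. For large $d$ we also have $R\le(n/\ell^4)^{k+1}$.

By Lemma 5.7, there are events of probability tending to one on which $\max_l|g_l|\le\delta_n$, and on which $|\sum_lg_l^2-T|$ and $\|\mathcal M\rho-\Lambda_g\|_1$ tend to zero uniformly.

Suppose that, for infinitely many $d$, some observation in this event admits $u\in\mathcal T_R^*$ with $\|\rho-u\|_{L^1}<E_k(T)-\eta$. Taking $p=0$ in (2) shows that $E_k(T)\le1$, so $\|\mathcal Mu\|_1\le2$. Moreover,

$$
\|\Lambda_g-\mathcal Mu\|_1\le E_k(T)-\eta+o(1).
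$$

This contradicts Lemma 5.8. The last assertion follows from (i), (ii) and $\mathcal T_R\subset\mathcal T_R^*$. ∎

**Remark 5.1.** In (ii), the ordering and the cores may be chosen after the whole observation path is known. The proof also covers hierarchical Tucker formats, since every binary tree has an edge with at least a third of the data leaves on each side.

**Remark 5.2.** Part (ii) also holds for an example with $f\equiv0$. In each clock, replace $x_i$ by $x_i^2-1$. This variable has mean $t$ and variance $2(1+t)^2$, and Lemma 5.6 uses only the mean and a variance bound. The TT-rank of $c^{\mathsf T}h$ remains at most $4$, although the exact QTT-rank bound of Remark 4.1 no longer applies.

## 6. The size of the exponent

**Proposition 6.1.** *(i) Fix $0<\delta<1$ and let $T\to\infty$. Then $E_k(T)\to1$ if $k\le(1-\delta)T/2$, and $E_k(T)\to0$ if $k\ge(1+\delta)T/2$.*

*(ii) For fixed $T>0$, we have $\log(1/E_k(T))=\frac12k\log k+O(k)$ as $k\to\infty$.*

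*Proof.* Let $\Psi_j$ be the orthonormal Hermite functions, with $\Psi_0(x)=\pi^{-1/4}e^{-x^2/2}$. After the substitution $z=\sqrt T\,x$, the number $E_k(T)$ is the $L^1(\mathbb R)$ distance from $\gamma_1(x-\sqrt T)$ to $\mathcal H_k=\operatorname{span}(\Psi_0,\dots,\Psi_k)$.

*Upper bounds.* The generating function of the $\Psi_j$ gives

$$
\Psi_0(x-\sqrt T)=\sum_j\Big(e^{-T/2}\frac{(T/2)^j}{j!}\Big)^{1/2}\Psi_j(x).
$$

The Cauchy–Schwarz inequality with weight $1+x^2$ gives $\|\Psi_j\|_{L^1}\le\sqrt{\pi(j+3/2)}$. Truncating the series, we obtain

$$
E_k(T)\le\sum_{j>k}\Big((j+2)\,e^{-T/2}\frac{(T/2)^j}{j!}\Big)^{1/2}. \tag{13}
$$

The weights are Poisson probabilities with mean $T/2$. Beyond $(1+\delta)T/2$ they are exponentially small in $T$ and decrease geometrically. This proves the second half of (i).

*Lower bound for large $T$.* Let $u\in\mathcal H_k$ be a best approximant, so that $\|u\|_{L^1}\le2$. The classical bound $|\Psi_j|\le1$ gives $\|u\|_{L^2}\le2\sqrt{k+1}$. By the three-term recurrence, multiplication by $x$ maps $\mathcal H_j$ to $\mathcal H_{j+1}$ with $L^2$ norm at most $\sqrt{2(j+1)}$.

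Take $J=\lfloor\delta T/4\rfloor$ and $b=\sqrt{(1-\delta/4)T}$. If $k\le(1-\delta)T/2$, then $2(k+J)\le(1-\delta/2)T$. Hence

$$
\int_b^\infty|u|\le b^{1/2-J}\|x^Ju\|_{L^2}\le2\sqrt{b(k+1)}\Big(\frac{2(k+J)}{b^2}\Big)^{J/2}\to0 .
$$

The mass of $\gamma_1(x-\sqrt T)$ on $[b,\infty)$ tends to one. This proves the first half of (i).

*Lower bound for large $k$.* Taking the Fourier transform of the optimal error in (2) gives a polynomial $Q$ of degree at most $k$ such that

$$
|e^{iT\xi}-Q(\xi)|\le E_k(T)\,e^{T\xi^2/2}\qquad\text{for all real }\xi .
$$

Let $s_1,\dots,s_{k+1}$ be independent uniform signs, put $\eta=(2T(k+1))^{-1/2}$, and take $\xi=\eta\sum_is_i$. Multiply $e^{iT\xi}-Q(\xi)$ by $\prod_is_i$ and average. The polynomial contributes zero, and the exponential contributes $(i\sin T\eta)^{k+1}$. For a standard normal variable $\zeta$,

$$
\mathbb Ee^{T\xi^2/2}=\mathbb Ee^{\sqrt T\xi\zeta}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .
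$$

Therefore

$$
E_k(T)\ge\frac1{\sqrt2}\,\Big|\sin\sqrt{\frac T{2(k+1)}}\,\Big|^{k+1}.
$$

This bound, (13) and Stirling's formula prove (ii). ∎

The numbers $E_k(T)$ are thus positive, nonincreasing in $k$, and tend to zero. For $0<\epsilon<1$, define

$$
\alpha(T,\epsilon)=\tfrac12\min\{k:E_k(T)<\epsilon\}.
$$

**Corollary 6.2.** *Fix $T>0$ and $\epsilon\in(0,1)$, with $\epsilon$ different from all the $E_k(T)$. For every admissible sequence, the least rank $R\ge1$ with $\mathbb E_{\mathbb P}\operatorname{dist}(\rho,\mathcal T_R)\le\epsilon$ is at most $d^{\alpha(T,\epsilon)+o(1)}$. For the hard example it equals $d^{\alpha(T,\epsilon)+o(1)}$, even if $\mathcal T_R$ is replaced by $\mathcal T_R^*$. Moreover,*

$$
\alpha(T,\epsilon)\sim\frac T4\quad(T\to\infty,\ \epsilon\text{ fixed}),\qquad
\alpha(T,\epsilon)\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad(\epsilon\to0,\ T\text{ fixed}).
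$$

*Proof.* Put $k=2\alpha(T,\epsilon)$. Apply Theorem 5.9(i) with $k$ and, if $k\ge1$, Theorem 5.9(ii) with $k-1$. The asymptotic formulas follow from Proposition 6.1. ∎

**Remark 6.1.** The obstruction concerns the whole density. Since $\mathbb E_{\mathbb Q}\Lambda^2\le e^T$, the standard importance sampling bound shows that $N_p$ independent particles estimate any one conditional expectation $\int\varphi\rho$, with $|\varphi|\le1$, to mean error at most $2e^{T/2}/\sqrt{N_p}$. This number of particles does not depend on $d$.

## 7. Conclusions

For filtering problems satisfying Asm.1–Asm.3, we have determined the worst-case growth of the TT-rank with the dimension. At fixed horizon and accuracy the rank is polynomial in $d$, and a damped Wiener chaos expansion attains the optimal exponent. No rounding rule, reordering or quantization improves that exponent. It grows linearly with the horizon, and at every positive horizon it is unbounded as the error tolerance tends to zero. A version of [1, Proposition 4.3] with dimension-independent ranks therefore needs hypotheses beyond low-rank data, or a weaker error criterion than $L^1$.

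The results have two limits. First, they are asymptotic: $d\to\infty$ is taken before $T\to\infty$ or $\epsilon\to0$, and the hard example needs very large $d$. They do not conflict with the low-dimensional experiments in [1]. Second, the upper bound requires $|h|$ to be bounded independently of $d$. For larger classes, such as problems with $d$ sensors each of unit size, the lower bound still applies, but we do not prove a matching upper bound.
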